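# Asymptotics of Orbit Size Distributions in Multiclass Priority Retrial Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the tail of the stationary number of customers in each orbit of an $M/G/1$ retrial queue with a non-preemptive priority line and any number of orbit classes. Each class has its own arrival rate and service time distribution, and the retrial rates are not all equal. The service times are light-tailed, with an overall moment generating function that diverges at its abscissa of convergence. No closed-form generating function is known for this model. We prove that, in every stable system of this kind, the probability of $n$ customers in a given orbit is asymptotic to $n^{\alpha}R^{-n}$ times a slowly varying factor. Both $R$ and $\alpha$ are determined by one trajectory of an ordinary differential equation. Besides the retrial and priority regimes known for a single orbit, there is a third regime on an open set of parameters, in which $\alpha$ can take any value in $(-1,0)$. Without a priority line, the slowly varying factor is constant and all orbits share one explicit exponent. This case also yields exact geometric asymptotics for the $M/G/1$ queue with relative priorities.

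## 1 Introduction

In a retrial queue, a customer who finds the server occupied moves to an orbit and makes new attempts from there. Such a system can differentiate between customers in two ways. It can let some of them wait in front of the server, which gives them absolute priority. It can also let different classes retry at different rates, as when a protocol assigns each traffic class its own back-off parameter. We study how these two mechanisms together determine the probability of a large orbit.

With a single orbit, the probability generating function (PGF) of the orbit size is an explicit integral, even in the presence of a priority line [4]. Kim, Kim and Ko [11] derived light-tailed asymptotics for the model without that line. Walraevens, Claeys and Phung-Duc [20] treated the model with it, and their paper is our starting point. They found a *retrial regime* $cn^{\kappa}R^{-n}$ and a *priority regime* $cn^{-3/2}R^{-n}$, separated by a border case $cn^{-1/2}R^{-n}$. The last two forms also occur in ordinary priority queues [1]. In their model, neither $R$ nor the regime depends on the retrial rate. Regularly varying service times are studied in [13, 20].

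With several retrial rates, the joint PGF satisfies a partial differential equation for which no closed-form solution is known. This model goes back to Kulkarni [12] and Falin [5], and to Moutzoukis and Langaris [14] for a version with priorities. The available results concern stability, moments, heavy traffic and slow retrials [8, 15, 17]. Exact tails have been found for two orbits under the constant retrial policy [18], where the process is a homogeneous random walk. Abramov [2] studies joint probabilities along rays in the related discriminatory processor sharing model. For independently retrying customers with unequal rates, we know of no earlier determination even of the decay rate $R$.

We classify the marginal tails of this model for all parameter values, under the light-tail assumption of [20, Section 4]. Apart from border cases, which are also covered, the probability of $n$ customers in a given orbit has one of three forms:

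$$
cn^{\kappa}R^{-n}\quad(\kappa>0),\qquad cn^{-3/2}R^{-n},\qquad cn^{-\beta}R^{-n}\quad(0<\beta<1).
$$

We call the third form the *tangent regime*. With a single orbit it does not occur on any open set of parameters. With several orbits, when the priority traffic is dominant in the sense of Corollary 2, it governs every class whose retrial rate is below an explicit threshold. In particular, both $R$ and the regime now depend on the retrial rates.

We use several existing ideas. The branching representation of multiclass retrial queues is due to Grishechkin [8]. Glasserman and Kim [7] described exponential moments of affine diffusions through a basin of attraction, and we locate $R$ in the same way. Our Lyapunov function is Hopfield's [10], and our time change is the standard one for folded singularities [19]. The main work is to determine the *nature* of the singularity at $R$.

Section 2 presents the model and Section 3 the method. Section 4 contains the singularity analysis, the classification (Theorem 1 and Corollary 1) and its special cases. The Appendix proves a lemma on passage near an unstable equilibrium.

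## 2 Model and Preliminary Results

There is one server and there are classes $0,1,\dots,K$. Class $i$ arrives according to a Poisson process of rate $\lambda_i$, with $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_K>0$. Its service times are positive, with moment generating function $M_i(\theta)$. A customer who finds the server idle starts service, and services are never interrupted.

Blocked customers of class $0$ wait in a line, from which the server takes a customer whenever it can. Blocked customers of class $i\ge1$ join orbit $i$. Each of them retries at rate $\nu_i>0$ until it finds the server idle. Arrivals, service times and retrial clocks are independent. Sums without limits run over $i=1,\dots,K$.

Define

$$
a(\theta)=\sum_{i=0}^K\lambda_i(M_i(\theta)-1),\qquad g(\theta)=\theta-\lambda_0(M_0(\theta)-1).
$$

The following assumptions hold throughout.

1. The load $\rho=a'(0)$ is smaller than $1$.
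2. The abscissa $\sigma=\sup\{\theta:a(\theta)<\infty\}$ lies in $(0,\infty]$, and $a(\theta)\to\infty$ as $\theta\uparrow\sigma$.
3. The rates $\nu_1,\dots,\nu_K$ are not all equal.

The second assumption says that the service time of an arbitrary customer is of type 1 in the terminology of [20]. The third only excludes the case in which the orbits merge into a single one.

Let $\theta^*$ be the unique positive root of $a(\theta)=\theta$. Let $\theta_c$ be the zero of $g'$ in $(0,\sigma)$, and put $\theta_c=\infty$ if there is none, for instance if $\lambda_0=0$. Put $x_c=\sup_{\theta<\sigma}g(\theta)$. For $x<x_c$, let $\theta(x)$ be the inverse of the increasing branch of $g$.

After a service of class $i$ starts, the server stays busy until that service has ended and the priority line is empty. By the usual busy period equation, the length of this interval has moment generating function $H_i(x)=M_i(\theta(x))$. Thus $H_i$ is analytic for $\operatorname{Re}x<x_c$, and $|H_i(x)|\le H_i(\operatorname{Re}x)$. If $\theta_c<\infty$, then $H_i$ has a square-root singularity at $x_c$, and we set $H_i(x_c)=M_i(\theta_c)$.

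For $\mathbf z=(z_1,\dots,z_K)$, consider the system

$$
\frac{dz_i}{dt}=\nu_i\big(H_i(x)-z_i\big),\qquad x=x(\mathbf z)=\sum\lambda_i(z_i-1). \tag{1}
$$

Let $\mathcal B\subset\mathbb C^K$ be the set of initial points whose solution stays in $\operatorname{Re}x<x_c$ and tends to $\mathbf 1=(1,\dots,1)$. On $\mathcal B$, define

$$
L(\mathbf z(0))=\int_0^\infty\sum_{i=0}^K\lambda_i\big(H_i(x(\mathbf z(t)))-1\big)\,dt. \tag{2}
$$

For real solutions, the integrand is $a(\theta(x))$.

Fix a class $j\ge1$. Write $\mathbf z(t;z)$ for the solution of (1) starting at $\mathbf 1+(z-1)\mathbf e_j$, and $L_j(z)$ for the value of $L$ at that point. Let $q(n)$ and $r(n)$ be the stationary probabilities of $n$ customers in orbit $j$ with the server idle and busy, respectively. Put $p_j(n)=q(n)+r(n)$ and $Q(z)=\sum_nq(n)z^n$.

**Lemma 1.** *The set $\mathcal B$ is open and contains the closed unit polydisc, and $L$ is analytic on $\mathcal B$. For $|z|\le1$,*

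$$
Q(z)=(1-\rho)e^{L_j(z)},\qquad \sum_n r(n)z^n=\frac{\nu_j}{\lambda_j}Q'(z). \tag{3}
$$

*Proof.* Delete the busy intervals from the time axis. In the resulting process, each customer in orbit $i$ is replaced at rate $\nu_i$ by a group with PGF $H_i(x(\mathbf z))$. For $i=0,\dots,K$, groups with PGF $H_i(x(\mathbf z))$ also immigrate at rate $\lambda_i$. This is a Markov branching process with immigration, and (1) is the backward equation of its branching mechanism.

The mean offspring matrix has rank one and spectral radius $(\rho-\rho_0)/(1-\rho_0)<1$, where $\rho_0=\lambda_0M_0'(0)$. Hence $\mathbf 1$ is exponentially stable, so $\mathcal B$ is open and (2) converges locally uniformly. Every family dies out, so $\mathcal B$ contains the polydisc. Summing over the immigrant groups gives the stationary PGF $e^{L}$, which has finite means.

The deleted intervals have finite means, so restoring them gives a positive recurrent regenerative process. Given that the server is idle, its orbit PGF is $e^L$. The server is idle with probability $1-\rho$ by Little's law. Finally, balancing the transitions of orbit $j$ between $n$ and $n+1$ gives $\lambda_jr(n)=\nu_j(n+1)q(n+1)$. ∎

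## 3 Problem Statement and Approach

By (3), it suffices to analyze the dominant singularity of $Q'$. It will turn out to be

$$
R=R_j=\sup\{z\ge1:\ \mathbf 1+(z-1)\mathbf e_j\in\mathcal B\}.
$$

We write $z=R-\delta$, with $\delta$ in the sector $S=\{0<|\delta|<\delta_0,\ |\arg\delta|<3\pi/4\}$ for a sufficiently small $\delta_0$. Limits as $\delta\to0$ are uniform in $S$. The letters $c,C$ denote positive constants, and $\ell$ denotes a positive continuous function that is slowly varying at $0$. All three may change from line to line. Vector inequalities are componentwise.

Suppose that $f$ is analytic on $\{\operatorname{Re}z<R\}\cup(R-S)$, a set that contains a $\Delta$-domain at $R$. For $\alpha>0$,

$$
f(R-\delta)\sim\delta^{-\alpha}\ell(|\delta|)\quad\Longrightarrow\quad [z^n]f(z)\sim\frac{n^{\alpha-1}\ell(1/n)}{\Gamma(\alpha)}R^{-n-\alpha}. \tag{4}
$$

For constant $\ell$ this is [6, Corollary VI.1], which also covers $\alpha=-1/2$. For general $\ell$, use the same Hankel contour with $\delta=Ru/n$ and $|u|\ge1$. The ratio $\ell(R|u|/n)/\ell(1/n)$ tends to $1$ and is at most $C|u|$ by Potter's bounds [3, Theorem 1.5.6], so dominated convergence applies.

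We study the **critical trajectory** $\mathbf z(t)=\lim_{z\uparrow R}\mathbf z(t;z)$. A **contact** is a time at which this trajectory has $\theta=\theta_c$. System (1) is not Lipschitz there, so we introduce a new time $\tau$ by $dt=g'(\theta)\,d\tau$. With a dot denoting $d/d\tau$, the point $Y=(\theta,\mathbf z,t)$ satisfies

$$
\dot\theta=\sum\lambda_i\nu_i(M_i(\theta)-z_i),\qquad \dot z_i=g'(\theta)\nu_i(M_i(\theta)-z_i),\qquad \dot t=g'(\theta). \tag{5}
$$

We consider (5) on the invariant manifold $g(\theta)=x(\mathbf z)$, using this relation to eliminate $z_j$. The vector field is analytic, including at $\theta_c$.

We also need derivatives with respect to $z$ at fixed $t$. Put $V_i=\partial_zz_i(t;z)$ for $i\ge1$, $V_0=\partial_z\int_0^ta(\theta)\,du$, and $\xi=\sum\lambda_iV_i$. In the new time,

$$
\dot V_0=a'(\theta)\xi,\qquad \dot V_i=\nu_i\big(M_i'(\theta)\xi-g'(\theta)V_i\big), \tag{6}
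$$

which we abbreviate to $\dot V=B(\theta)V$. Differentiating (2) gives

$$
L_j'(z)=V_0+\sum V_i\,\partial_iL(\mathbf z). \tag{7}
$$

The right-hand side is constant along solutions of (5)–(6) in $\mathcal B$. We follow $V$ past all contacts until the solution lies in a compact part of $\mathcal B$, and then apply (7).

## 4 Singularity Analysis

### 4.1 The Dominant Singularity

If $\theta^*\le\theta_c$, put $\mathbf z^*=(M_1(\theta^*),\dots,M_K(\theta^*))$. An equilibrium $\mathbf z\ge\mathbf 1$ of (1) has $z_i=M_i(\theta)$ and $a(\theta)=\theta$. It is therefore $\mathbf 1$ or, if $\theta^*\le\theta_c$, $\mathbf z^*$.

**Lemma 2.** *We have $1<R<\infty$, and $L_j$ is analytic for $\operatorname{Re}z<R$. The critical trajectory is a bounded solution of (1) on which $\theta$ stays in a compact subset of $[0,\sigma)$. It tends to $\mathbf 1$ or to $\mathbf z^*$. If it tends to $\mathbf 1$, it has at least one contact.*

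*Proof.* We have $R>1$ because $\mathcal B$ is open. The $H_i$ are increasing, so (1) preserves the order of real solutions. For $1\le z<R$, the solution $\mathbf z(t;z)$ is therefore at least $\mathbf 1$, increases with $z$, and tends to $\mathbf 1$.

These solutions satisfy $\theta\le\theta_1$ for a common $\theta_1<\sigma$. If $\theta_c<\infty$, take $\theta_1=\theta_c$. Otherwise $0\le g(\theta)\le\theta$, and

$$
dx/dt\ge\nu_{\min}(a(\theta)-\theta)-\nu_{\max}\theta.
$$

By assumption 2, the right-hand side is positive beyond some $\theta_1<\sigma$, and a solution that exceeds $\theta_1$ cannot tend to $\mathbf 1$. Hence the solutions are uniformly bounded and $R<\infty$. They are also uniformly Lipschitz, so they converge locally uniformly to a solution of (1) as $z\uparrow R$.

Let $\operatorname{Re}z<R$ and choose $s$ with $\max(1,\operatorname{Re}z)<s<R$. The inequality $|H_i(x)|\le H_i(\operatorname{Re}x)$ and comparison give $\operatorname{Re}\mathbf z(t;z)\le\mathbf z(t;s)$. The solution thus exists for all $t$, and (1) gives $\limsup_t|z_i(t;z)|\le1$. It eventually enters $\mathcal B$, which is a neighborhood of the polydisc. So $L_j$ is analytic at $z$.

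For convergence, let $J_i$ be the inverse of $H_i$ on $[0,g(\theta_1)]$, extended to a continuous strictly increasing function on $[1,\infty)$. Then

$$
\frac{d}{dt}\Big(\frac{x^2}{2}-\sum\lambda_i\int_1^{z_i}J_i(u)\,du\Big)=\sum\lambda_i\nu_i\big(x-J_i(z_i)\big)\big(H_i(x)-z_i\big). \tag{8}
$$

The right-hand side is nonnegative and vanishes only at equilibria. It is integrable and uniformly continuous in $t$, so it tends to zero. The limit set is connected and consists of equilibria, and hence is a single point.

Finally, a critical trajectory that tends to $\mathbf 1$ without a contact would start in the open set $\mathcal B$. This contradicts the definition of $R$. ∎

To describe contacts, suppose that $\theta_c<\infty$ and define

$$
A=a(\theta_c)-\theta_c,\qquad b=\lambda_0M_0''(\theta_c),\qquad m=\sum\lambda_i\nu_iM_i'(\theta_c),
$$

$$
d_i=M_i(\theta_c)-z_i,\qquad y_k=\sum\lambda_i\nu_i^kd_i.
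$$

Note that $A\le0$ if and only if $\theta_c\le\theta^*$. Put $X=x_c-x=y_0-A$ and $\Delta_i=M_i(\theta_c)-M_i(\theta)\ge0$. Then $d_i'=\nu_i(\Delta_i-d_i)$, where the prime denotes $d/dt$. On the critical trajectory it follows that $d_i>0$ for $i\ne j$. By assumption 3,

$$
y_{k+2}-2\nu_jy_{k+1}+\nu_j^2y_k=\sum\lambda_i\nu_i^k(\nu_i-\nu_j)^2d_i>0. \tag{9}
$$

At a contact we have $y_0=A$, $x'=y_1$ and $y_k'=-y_{k+1}$. Since $x\le x_c$, a contact is either **tangential**, with $y_1=0$, or **transversal**, with $y_1<0$. A transversal contact can occur only at $t=0$.

**Lemma 3.** *Let $\theta_c<\infty$.*

1. *Suppose that $\theta_c\le\theta^*$. Let $\mathbf z^\circ\ge\mathbf 1$ be a point with $x=x_c$, $y_1\le0$ and $d_i>0$ for $i\neq j$. Every solution of (1) starting between $\mathbf 1$ and $\mathbf z^\circ$ has $x<x_c$ for all $t>0$ and tends to $\mathbf 1$.*
2. *For all parameter values, there is no infinite increasing sequence of contacts.*

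*Proof.* Integrating the equations for the $d_i$ gives

$$
X(t+h)=X(t)+\sum\lambda_id_i(t)(e^{-\nu_ih}-1)+\sum\lambda_i\nu_i\int_0^he^{-\nu_i(h-u)}\Delta_i(t+u)\,du. \tag{10}
$$

For part 1, put $F(h)=\sum\lambda_id_i^\circ(e^{-\nu_ih}-1)$. The function $e^{\nu_jh}F'(h)$ is strictly concave and equals $-y_1^\circ\ge0$ at $h=0$. Thus $F'$ can change sign only from positive to negative. Since $F(0)=0$ and $F(\infty)=-A\ge0$, we have $F>0$ on $(0,\infty)$.

Also $\Delta_i\ge c\sqrt X$, because $X\le C(\theta_c-\theta)^2$. Using $d_i(0)\ge d_i^\circ$ in (10), we get

$$
X(h)\ge F(h)+I(h),\qquad I(h)=c\int_0^he^{-\nu_{\max}(h-u)}\sqrt{X(u)}\,du.
$$

So $X$ and $I$ are positive for $h>0$. Moreover $I'\ge c\sqrt I-\nu_{\max}I$, which implies $\liminf X>0$. By (8), the solution tends to an equilibrium with $x<x_c$, and $\mathbf 1$ is the only one.

For part 2, suppose first that contacts $t_n$ tend to infinity. Then the limit of the trajectory has $\theta=\theta_c$, so $\theta^*=\theta_c$. Part 1, applied at $t_1$, gives a contradiction.

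Suppose next that $t_n\uparrow t_*<\infty$. Then $t_*$ is a contact with $y_1=y_1'=0$. Hence $y_2(t_*)=0$, and $y_3(t_*)>0$ by (9). With $h=t_*-t_n$, we have $y_1(t_n)=0$ and $y_2(t_n)=y_3(t_*)h+o(h)$. Taylor expansion in (10) gives

$$
0=X(t_*)\ge\tfrac12y_2(t_n)h^2-\tfrac16y_3(t_n)h^3+O(h^4)=\tfrac13y_3(t_*)h^3+o(h^3),
$$

which is impossible. ∎

### 4.2 Behavior near the Critical Trajectory

A point with $\theta=\theta_c$ and $y_1=0$ is an equilibrium of (5). For perturbations $(\vartheta,\zeta,s)$ of $(\theta,\mathbf z,t)$, the linearization there is

$$
\dot\vartheta=m\vartheta-\sum\lambda_i\nu_i\zeta_i,\qquad \dot\zeta_i=-b\nu_id_i\vartheta,\qquad \dot s=-b\vartheta. \tag{11}
$$

Thus $\ddot\vartheta=m\dot\vartheta+by_2\vartheta$, and every nonzero eigenvalue is a root of

$$
\mu^2-m\mu-by_2=0. \tag{12}
$$

At a tangential contact the roots will turn out to be real. With $\mu$ the larger root, define the **index** of a contact as

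$$
\begin{cases}
1&\text{for a transversal contact},\\
1-m/(2\mu)&\text{for a tangential contact at }t=0,\\
1-m/\mu&\text{for a contact at }t>0.
\end{cases} \tag{13}
$$

If $\theta^*<\theta_c$, define $\omega>0$ and $\kappa$ by

$$
\lambda_0M_0'(\theta^*)+\sum\lambda_iM_i'(\theta^*)\frac{\nu_i}{\nu_i+\omega}=1,\qquad \kappa=\frac{\theta^*}{\omega}. \tag{14}
$$

The left-hand side decreases on $[0,\infty)$ from $a'(\theta^*)>1$ to $\lambda_0M_0'(\theta^*)<1$, so $\omega$ is unique. If $\theta^*=\theta_c$, put $\kappa=0$.

The next lemma checks the hypotheses of Lemma A in the Appendix, and uses its notation.

**Lemma 4.** *Let $0<t_1<t_2\le\infty$, with no contact in $[t_1,t_2)$. Suppose that either $t_2$ is a contact, or $t_2=\infty$ and $\mathbf z(t)\to\mathbf z^*$. In the latter case, omit $t$ from $Y$.*

*Start the clock $\tau$ at $t_1$. Let $V$ solve (6) along the critical trajectory with $V(0)=v>0$, and put $\gamma=g'(\theta)$ and $E=\xi/\gamma$. Let $w$ be the tangent vector with $\zeta_i=-v_i$ and $s=0$.*

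*Then the hypotheses of Lemma A hold, $v_\infty>0$, and the $\theta$-component of $w_\infty$ is negative. If $t_2=\infty$, the $z_i$-component of $w_\infty$ is $-g'(\theta^*)v_{\infty,i}$. Writing $\theta_p$ for the value of $\theta$ at the limit $p$, we also have:*

1. *If $\theta_p=\theta_c$, then $m_p=m$, $y_2\ge0$ at $p$, and $\mu$ is the larger root of (12).*
2. *If $\theta_p<\theta_c$, then $\mu=m_p=g'(\theta^*)\omega$, and $Y\to p$ exponentially fast.*

*The functions $Ee^{-\mu\tau}$ and $\xi e^{-m_p\tau}$ have positive limits in case 2, and in case 1 if $y_2>0$.*

*Proof.* The limit $p$ is an equilibrium of (5), and $\tau\to\infty$ as $t\to t_2$. For finite $t_2$ this follows from uniqueness of solutions of (5). For $t_2=\infty$ it follows from $\gamma\le1$.

*Growth of $V$.* The block of $B(\theta)$ with indices $1,\dots,K$ converges to a matrix with positive off-diagonal entries. Let $m_p$ be the Perron root of that matrix. If $\theta_p=\theta_c$, the matrix has rank one and $m_p=m$.

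If $\theta_p<\theta_c$, the matrix is $g'(\theta^*)$ times the Jacobian of (1) at $\mathbf z^*$. This Jacobian is similar to a symmetric matrix, and each of its eigenvalues is some $-\nu_i$ or a root of the equation in (14). So $\omega$ is its only nonnegative eigenvalue, and $m_p=g'(\theta^*)\omega$. The equilibrium is hyperbolic, so convergence to it is exponential.

In both cases, the transition matrices of the block over unit intervals converge to a strictly positive matrix. Such a matrix contracts Hilbert's projective metric [16, Chapter 3]. Hence $(V_1,\dots,V_K)/\xi$ tends to a Perron vector, $\dot\xi/\xi\to m_p$, and $V_0/\xi\to a'(\theta_p)/m_p$. All components of $V$ are therefore comparable to $\xi$. The transition matrix $\Psi(\tau,u)$ is nonnegative and maps $V(u)$ to $V(\tau)$, so $\|\Psi(\tau,u)\|\le C\xi(\tau)/\xi(u)$. This proves (H3).

*Behavior of $\gamma$.* Put $\varphi=\dot\theta/\gamma$, so that $\dot\gamma/\gamma=g''(\theta)\varphi$. In case 2, $\varphi\to0$, and we set $k=0$. In case 1, we use

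$$
\dot\varphi=-g''(\theta)\varphi^2+\varphi\sum\lambda_i\nu_iM_i'(\theta)-\sum\lambda_i\nu_i^2(M_i(\theta)-z_i). \tag{15}
$$

The coefficients converge to those of $b\varphi^2+m\varphi-y_2$. Any level that is not a root of this polynomial can eventually be crossed in only one direction, so $\varphi$ has a limit in $[-\infty,\infty]$. The limit $+\infty$ would force blow-up in finite time. The limit $-\infty$ is excluded by the sign of $\dot\varphi$. Hence $\varphi$ tends to a root, and $\dot\gamma/\gamma$ tends to a real root $k$ of (12). Since $\gamma\to0$, we have $k\le0$, and so $y_2\ge0$.

In both cases $\dot E/E\to\mu:=m_p-k$. This is the largest eigenvalue of the linearization at $p$, which proves (H1).

*The variational equation.* Let $(\vartheta,\zeta,s)$ solve the linearization of (5) along $Y$. Put $f_i=\nu_i(M_i(\theta)-z_i)$, $\tilde V_i=\zeta_i-f_is$ and $\tilde\xi=\sum\lambda_i\tilde V_i$. Differentiation, together with the constraint $\gamma\vartheta=\sum\lambda_i\zeta_i$, shows that the $\tilde V_i$ solve (6) and that

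$$
\vartheta=\frac{\tilde\xi}{\gamma}+\varphi s,\qquad \frac{d}{d\tau}\Big(\frac{s}{\gamma}\Big)=\frac{g''(\theta)\tilde\xi}{\gamma^2}.
$$

For initial data of norm one we have $|\tilde V|\le C\xi$. The logarithmic derivative of $\xi/\gamma^2$ tends to $\mu-k>0$. It follows that $s$, $\vartheta$ and $\zeta$ are all $O(E)$.

For the initial vector $w$ we have $\tilde V_i=-V_i$, and therefore

$$
\frac sE\to\frac{-g''(\theta_p)}{\mu-k},\qquad \frac\vartheta E\to-\frac{\mu}{\mu-k}<0,\qquad \frac{\zeta_i}{E}=-\gamma\frac{V_i}{\xi}+f_i\frac sE.
$$

The last expression also converges, and $f_i\to0$ if $t_2=\infty$. This proves (H2) and the claims about $w_\infty$.

*Exact exponential growth.* In case 2, $B(\theta)-B(\theta^*)$ is exponentially small. Pairing $V$ with the left Perron vector shows that $\xi e^{-m_p\tau}$ has a positive limit, and so does $Ee^{-\mu\tau}$.

In case 1 with $y_2>0$, we have $k<0$. Then $\gamma$, and hence $Y-p$, is exponentially small. Equation (6) gives $\dot\xi/\xi=m+O(\gamma)$. By (15), the difference $\varphi-\varphi(\infty)$ satisfies a linear equation with exponentially small forcing and a coefficient tending to $\mu-k>0$. Since this difference tends to zero, integration from infinity shows that it is exponentially small. Thus $\dot\gamma/\gamma-k$ and $\dot\xi/\xi-m$ are integrable, which gives both limits. ∎

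**Lemma 5.** *There are finitely many contacts. At a tangential contact, $\mu$ is real and the index lies in $[0,1)$.*

*Let $t>0$ not be a contact, and let $\beta_t$ be the product of the indices of the earlier contacts. Then $\mathbf z(t;R-\delta)$ and $V(t;R-\delta)$ continue analytically from $\delta>0$ to $S$. For some vector $v>0$,*

$$
V(t;R-\delta)=\psi(\delta)(v+o(1)),\qquad z_i(t;R-\delta)=z_i(t)-\varepsilon(\delta)(v_i+o(1)), \tag{16}
$$

*where*

$$
\begin{aligned}
\psi&=\delta^{\beta_t-1},&\varepsilon&=\delta^{\beta_t}/\beta_t&&\text{if }\beta_t>0,\\
\psi&=\delta^{-1}\ell(|\delta|),&\varepsilon&=\textstyle\int_0^{|\delta|}\psi(u)\,du<\infty&&\text{if }\beta_t=0.
\end{aligned}
$$

*In both cases $\varepsilon\to0$ and $\delta\psi/\varepsilon\to\beta_t$.*

*Proof.* The second relation in (16) follows from the first by integrating from $0$ to $|\delta|$ and then along a circular arc to $\delta$. The real integral converges because $\mathbf z(t;z)$ is bounded for real $z\uparrow R$. If $\beta_t=0$, that integral is slowly varying and $\ell=o(\varepsilon)$ by [3, Proposition 1.5.9b], so the arc is negligible.

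By analytic dependence on initial data, (16) propagates across compact intervals without contacts, with the same $\psi$. If $0$ is not a contact, (16) holds for small $t>0$ with $\psi=1$. It remains to cross a contact.

*A contact at $t_2>0$.* Suppose that (16) holds at $t_1$ and that $t_2$ is the next contact. Apply Lemmas 4 and A to the solution with initial data (16). At the complex time $T_\varepsilon$,

$$
Y\to W(0),\qquad \frac{V}{\psi(\delta)\chi(\varepsilon)}\to U(0).
$$

For small $\eta$, (A2) shows that $U(0)>0$ and that $\theta<\theta_c$ along $W$. The $t$-component of $W$ thus increases from $t_2$ to some $t_3>t_2$. Taking $\delta$ real shows that $W$ is the critical trajectory on $(t_2,t_3]$. This interval therefore contains no contact.

Since $\dot t\ne0$ at $W(0)$, the implicit function theorem lets us change the end time by $o(1)$ so that $t=t_3$ exactly. The resulting $\mathbf z$ and $V$ are analytic in $\delta$. Indeed, the integration path depends continuously on $\delta$, and a small change of the path does not affect them. For real $\delta$ they are the original quantities.

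So (16) holds at $t_3$, with $\psi$ replaced by a constant multiple of $\psi\chi(\varepsilon)=\psi\varepsilon^{-m/\mu}\ell(|\varepsilon|)$. This multiplies $\beta_t$ by $1-m/\mu\in[0,1)$. If the new product is positive, then $y_2>0$, and $\ell$ may be taken constant.

*A contact at $0$.* Here $R=1+x_c/\lambda_j$. The initial value of $\theta$ is $\theta_c-\varepsilon$, where now $\varepsilon$ is an analytic function of $\sqrt\delta$ with $\varepsilon\sim(2\lambda_j\delta/b)^{1/2}$. The other initial coordinates do not depend on $\delta$, and $V(0)=\mathbf e_j$.

If the contact is transversal, then $\dot\theta(0)<0$ for $\delta=0$, so that solution immediately enters $\theta<\theta_c$. For small fixed $t>0$, the implicit function theorem shows that $\mathbf z$ and $V$ are analytic in $\sqrt\delta$ at $0$. By (6), $V>0$ at $\delta=0$. Thus (16) holds with $\psi=1$.

If the contact is tangential, the solution of (5) with $\delta=0$ is constant. The perturbation solves (11) with $\vartheta(0)=-1$ and $\dot\vartheta(0)=-m$. If the roots of (12) were not real, $\vartheta$ would become positive. Then $\theta$ would exceed $\theta_c$ for small real $\delta>0$, contrary to the definition of $R$. So the roots $\mu\ge k$ are real, and

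$$
E:=-\vartheta=\frac{\mu e^{\mu\tau}-ke^{k\tau}}{\mu-k}\quad(\mu>k),\qquad E:=-\vartheta=(1+\mu\tau)e^{\mu\tau}\quad(\mu=k).
$$

Hypotheses (H1) and (H2) follow from (11). The matrix $B(\theta_c)$ has rank one, so (H3) holds with $\xi=\lambda_je^{m\tau}$ and $v_\infty>0$.

The argument used for $t_2>0$ now gives (16), with $\psi$ a constant multiple of $\chi(\varepsilon)\sim\delta^{-m/(2\mu)}\ell(|\delta|)$. The index is $(\mu-k)/(2\mu)\in[0,1)$. If it is positive, the roots are distinct and $\ell$ may be taken constant.

We can thus pass from each contact to the next. By Lemma 3, this procedure ends after finitely many steps. ∎

### 4.3 Asymptotic Inversion

Let $\beta\in[0,1]$ be the product of the indices (13) of all contacts, with $\beta=1$ if there are none. We distinguish three cases:

- **Retrial regime:** $\mathbf z(t)\to\mathbf z^*$.
- **Priority regime:** $\mathbf z(t)\to\mathbf 1$ and $\beta=1$.
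- **Tangent regime:** $\mathbf z(t)\to\mathbf 1$ and $\beta<1$.

By Lemmas 2 and 5, these cases are exhaustive. In the priority regime there is exactly one contact, which is transversal, so $R=1+x_c/\lambda_j$.

**Theorem 1.** *Under assumptions 1–3, $Q$ is analytic on $\{\operatorname{Re}z<R\}\cup(R-S)$. As $\delta\to0$ in $S$,*

$$
Q'(R-\delta)=
\begin{cases}
\delta^{-1-\kappa\beta}\,\ell(|\delta|)\,(1+o(1))&\text{in the retrial regime},\\
Q'(R)-c\,\delta^{1/2}+O(\delta)&\text{in the priority regime},\\
\delta^{\beta-1}\,\ell(|\delta|)\,(1+o(1))&\text{in the tangent regime}.
\end{cases}
$$

*The function $\ell$ may be taken constant in the tangent regime if $\beta>0$, and in the retrial regime if $\beta>0$ and $\theta^*<\theta_c$. In the retrial regime we also have $\delta L_j'(R-\delta)\to\kappa\beta$.*

*Proof.* Choose $t_1>0$ beyond all contacts, and take $\psi$ and $\varepsilon$ from (16) at $t_1$. In each regime we continue $L_j'$ to $R-S$. Together with Lemma 2, this gives the analyticity of $Q$.

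*Tangent regime.* Here $\mathbf z(t_1)\in\mathcal B$, and $\partial_iL\ge0$ at that point by monotonicity. So (7) and (16) give $L_j'(R-\delta)\sim c\psi(\delta)$. Since $\psi$ is integrable at zero and $\delta\psi\to0$, the function $L_j$ has a finite real limit at $R$. The claim follows from $Q'=QL_j'$.

*Priority regime.* By (7) and the proof of Lemma 5, $L_j'$ is analytic in $\sqrt\delta$ at $0$. We must show that the coefficient of $\sqrt\delta$ is strictly negative.

Take $z=R-\delta$ real. Since the $H_i$ are increasing and convex, differentiating (1) gives $\partial_z^2x\ge0$ and $\xi\ge\lambda_je^{-\nu_jt}$. Near $x_c$, the second derivative of $a(\theta(x))$ is at least $cX^{-3/2}$. Also $X(t)\le\lambda_j\delta+Ct$. Differentiating (2) twice and discarding nonnegative terms, we obtain

$$
L_j''(R-\delta)\ge c\int_0^\delta(\lambda_j\delta+Ct)^{-3/2}\,dt\ge c\,\delta^{-1/2}.
$$

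Hence $L_j'(R-\delta)=L_j'(R)-c\sqrt\delta+O(\delta)$ with $c>0$. Multiplying by $Q(R-\delta)=Q(R)+O(\delta)$ proves the claim.

*Retrial regime.* Apply Lemma 4 with $t_2=\infty$, and then Lemma A. We first show that the $\mathbf z$-part of $W(0)$ lies in $\mathcal B$ for small $\eta$.

If $\theta^*<\theta_c$, (A2) shows that this point is strictly below $\mathbf z^*$. If $\theta^*=\theta_c$, then along $W$ the difference $\theta_c-\theta$ is positive and of order $\eta e^{\mu u}$, while $\mathbf z-\mathbf z^*=O(\eta^2e^{2\mu u})$. Thus $\dot z_i<0$ by (5), and the point is again strictly below $\mathbf z^*$.

The point therefore lies in the box between $\mathbf 1$ and $(M_i(\theta^\circ))_{i\ge1}$ for some $0<\theta^\circ<\theta^*$. This box is forward invariant because $a(\theta^\circ)<\theta^\circ$. Its only equilibrium is $\mathbf 1$, so it is contained in $\mathcal B$ by (8).

We may now evaluate (7) at time $T_\varepsilon$. Small changes of that time leave the value unchanged, so this defines an analytic continuation of $L_j'$. It satisfies

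$$
L_j'(R-\delta)\sim c\,\psi(\delta)\chi(\varepsilon).
$$

Here $m_p=\mu$: if $\theta^*=\theta_c$, this holds because $y_2=0$ at $\mathbf z^*$. Consequently $L_j'(R-\delta)\sim\delta^{-1}\ell(|\delta|)$. Moreover $\varepsilon\chi(\varepsilon)=\eta\gamma(T)$, so

$$
\delta L_j'(R-\delta)\to\alpha:=c\beta\eta\,g'(\theta^*).
$$

Integration along the real axis and along arcs gives $Q(R-\delta)\sim\delta^{-\alpha}\ell(|\delta|)$. Hence $Q'(R-\delta)\sim\delta^{-1-\alpha}\ell(|\delta|)$. If $\theta^*=\theta_c$, then $\alpha=0=\kappa\beta$ and we are done.

Suppose that $\theta^*<\theta_c$, and take $\delta$ real. Split the integral (2) at $t_1$ and at the time corresponding to $\tau=T$. The first and last parts converge as $\delta\downarrow0$. With $G=ag'$, the middle part is

$$
G(\theta^*)T+\int_0^T\big(G(\theta)-G(\theta^*)\big)\,d\tau+\int_0^T\big(G(\theta_\varepsilon)-G(\theta)\big)\,d\tau,
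$$

where $\theta_\varepsilon$ belongs to the perturbed solution. The first integral converges because $\theta\to\theta^*$ exponentially fast. The second converges by dominated convergence after the substitution $\tau=T+u$. Indeed, by Lemma A its integrand converges pointwise and is bounded by $Ce^{3\mu u/4}$.

By Lemma 4, $\mu T+\log\varepsilon$ converges and $G(\theta^*)/\mu=\theta^*/\omega=\kappa$. Therefore $Q(R-\delta)\sim C\varepsilon^{-\kappa}$ for real $\delta$. This identifies $\alpha=\kappa\beta$, and shows that $\ell$ may be taken constant if $\beta>0$. ∎

**Corollary 1.** *Under assumptions 1–3, as $n\to\infty$,*

$$
p_j(n)\sim r(n)\sim
\begin{cases}
\ell(1/n)\,n^{\kappa\beta}R^{-n}&\text{in the retrial regime},\\
c\,n^{-3/2}R^{-n}&\text{in the priority regime},\\
\ell(1/n)\,n^{-\beta}R^{-n}&\text{in the tangent regime},
\end{cases}
$$

*with $\ell$ constant in the cases listed in Theorem 1. In all regimes,*

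$$
q(n)\sim\frac{\lambda_jR}{\nu_jn}\,p_j(n).
$$

*Proof.* Theorem 1, (3) and (4) give the asymptotics of $r(n)$. The remaining claims follow from $q(n)=\lambda_jr(n-1)/(\nu_jn)$. ∎

### 4.4 Special Cases

With one orbit, the inequality $\theta_c<\theta^*$ characterizes the priority regime. With several orbits, this region splits at the retrial rate

$$
\nu_c=\frac1{x_c}\sum\lambda_i\nu_i\big(M_i(\theta_c)-1\big).
$$

**Corollary 2.** *Suppose that $\theta_c<\theta^*$. Then $\nu_c<\nu_{\max}$, and the tail of orbit $j$ is as follows.*

| Retrial rate | Decay parameter | Asymptotics of $p_j(n)$ |
|---|---|---|
| $\nu_j>\nu_c$ | $R=1+x_c/\lambda_j$ | $cn^{-3/2}R^{-n}$ |
| $\nu_j=\nu_c$ | $R=1+x_c/\lambda_j$ | $cn^{-\beta}R^{-n}$, with $\beta=1-m/(2\mu)\in(1/2,1)$ |
| $\nu_j<\nu_c$ | $R<1+x_c/\lambda_j$ | $cn^{-\beta}R^{-n}$, with $\beta=1-m/\mu\in(0,1)$ |

*Here $\mu$ is evaluated at the unique contact. For $K=2$ it is explicit:*

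$$
\mu=\tfrac12\Big(m+\sqrt{m^2+4b\nu_1\nu_2\,(\theta_c-a(\theta_c))}\Big).
$$

*Proof.* We have $A<0$ and $\sum\lambda_i(M_i(\theta_c)-1)=x_c+A$, so $\nu_c<\nu_{\max}$. By Lemmas 2 and 3, the critical trajectory tends to $\mathbf 1$ and has exactly one contact.

At the point $\mathbf 1+(x_c/\lambda_j)\mathbf e_j$ we have $y_1=x_c(\nu_c-\nu_j)$. If $\nu_j\ge\nu_c$, Lemma 3 gives $R=1+x_c/\lambda_j$, so the contact is at $0$. It is transversal exactly when $\nu_j>\nu_c$. If $\nu_j<\nu_c$, this point cannot be a contact. Then $R<1+x_c/\lambda_j$ and the contact occurs at a positive time.

At a tangential contact, (9) gives $y_2>-\nu_j^2A>0$, so $\mu>m$. For $K=2$, the identity $y_2-(\nu_1+\nu_2)y_1+\nu_1\nu_2y_0=0$ gives $y_2=-\nu_1\nu_2A$. Now apply Corollary 1. ∎

The next corollary includes the classical multiclass retrial queue of [5, 12] with single arrivals.

**Corollary 3.** *If $\theta_c=\infty$, in particular if $\lambda_0=0$, then every orbit satisfies*

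$$
p_j(n)\sim c_j\,n^{\kappa}R_j^{-n},
$$

*with $c_j>0$ and the same exponent $\kappa$, given by (14). If $\theta^*<\theta_c<\infty$, this holds for every class with the smallest retrial rate.*

*Proof.* In the first case there are no contacts by definition. In the second case, a contact would have

$$
y_1=\nu_jA+\sum\lambda_i(\nu_i-\nu_j)d_i>0,
$$

which is impossible. In both cases, Lemma 2 places the orbit in the retrial regime with $\beta=1$. ∎

Finally, consider the $M/G/1$ queue with relative priorities [9]. It has classes $1,\dots,K$ and no retrials. After each service, the next customer is drawn from those waiting, with weight $\nu_i$ for each customer of class $i$.

**Corollary 4.** *Under assumptions 1–3 with $\lambda_0=0$, the stationary probability that $n$ customers of class $j$ are waiting in this queue is asymptotic to*

$$
(1-\rho)\frac{\nu_j\theta^*}{\lambda_j\omega}\,R_j^{-n-1}.
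$$

*Proof.* In the retrial queue, multiply all retrial rates by $N$. This replaces $L$ by $L/N$. By (3), the PGF of orbit $j$ converges, as $N\to\infty$, to

$$
(1-\rho)\Big(1+\frac{\nu_j}{\lambda_j}L_j'(z)\Big).
$$

Regenerate when the system empties. The length of a cycle and its occupation times converge in distribution to those of the relative priority queue. With $\lambda=\sum\lambda_i$, the mean cycle length is $[\lambda(1-\rho)e^{L(\mathbf 0)/N}]^{-1}$. This tends to $[\lambda(1-\rho)]^{-1}$, the mean cycle length of that queue. The cycle lengths are therefore uniformly integrable, and the stationary distributions converge.

By Theorem 1, $L_j'(R-\delta)\sim\kappa/\delta$. Applying (4) completes the proof. ∎

### 4.5 Observations and Discussion

- **Every exponent in $(-1,0)$ occurs.** Take two orbits and exponential service times with mean $1$. For $\nu>3$, let $\lambda_0=1/4$, $\lambda_1=\lambda_2=1/(2+2\nu)$, $\nu_1=1$ and $\nu_2=\nu$. Then $\theta_c=1/2$, $x_c=1/4$, $b=4$, $m=\nu_c=2$ and $A=1/(1+\nu)-1/4<0$. By Corollary 2, orbit 2 is in the priority regime, while

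$$
p_1(n)\sim c\,n^{-\beta}R_1^{-n},\qquad \beta=\frac{\nu-1-\sqrt{\nu+1}}{\nu-1+\sqrt{\nu+1}}.
$$

  As $\nu$ ranges over $(3,\infty)$, $\beta$ ranges over $(0,1)$. For example, $\nu=8$ gives $\beta=2/5$.

- **Role of the retrial rates.** Multiplying all retrial rates by a common factor only rescales time in (1). It leaves $R$, $\beta$ and the regime unchanged, and divides $\kappa$ by that factor. This explains the insensitivity found in [20]. Corollary 2 shows that the ratios of the rates affect both $R$ and the regime.

- **Comparison with one orbit.** Setting $K=1$ and $M_0=M_1$ in (14) recovers the retrial exponent of [20]. Formally setting $y_2=0$ in the middle row of Corollary 2 gives $\mu=m$, and hence its border exponent $-1/2$.

- **Limits of the results.** In general, $R$ is characterized as a threshold for (1), and we do not give it or the multiplicative constants in closed form. When $\theta^*\le\theta_c<\infty$, the regime of a class not covered by Corollary 3 must be read from its critical trajectory. We have not identified the slowly varying factor when $\beta=0$, or in the retrial regime when $\theta^*=\theta_c$. Joint tails and service times outside assumption 2 are not treated.

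## Appendix: Passage near an Unstable Equilibrium

The following lemma is a relative of the inclination lemma of dynamical systems. It allows complex perturbations and does not require hyperbolicity.

Let $Y(\tau)\to p$ be a real solution of $\dot Y=F(Y)$. The vector field $F$ and a matrix function $B$ are holomorphic near the closure of this trajectory and real at real points. Let $\Phi(\tau,u)$ and $\Psi(\tau,u)$ be the transition matrices of the linear systems with coefficients $DF(Y(\tau))$ and $B(Y(\tau))$.

Assume that there are real vectors $w,v$ and positive $C^1$ functions $E,\xi$, with $\dot E/E\to\mu>0$ and $\dot\xi/\xi\to m_p>0$, such that:

- **(H1)** No eigenvalue of $DF(p)$ has real part greater than $\mu$.
- **(H2)** $\|\Phi(\tau,0)\|\le CE(\tau)$, and $\Phi(\tau,0)w/E(\tau)\to w_\infty$.
- **(H3)** $\|\Psi(\tau,u)\|\le C\xi(\tau)/\xi(u)$ for $\tau\ge u\ge0$, and $\Psi(\tau,0)v/\xi(\tau)\to v_\infty$.

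Fix a sufficiently small $\eta>0$. For small complex $\varepsilon\ne0$ with $|\arg\varepsilon|<\pi$, define

$$
|\varepsilon|E(T)=\eta,\qquad T_\varepsilon=T-\frac{i\arg\varepsilon}{\mu},\qquad \chi(\varepsilon)=\xi(T)e^{-i(m_p/\mu)\arg\varepsilon}.
$$

**Lemma A.** *Let $(Y_\varepsilon,V_\varepsilon)$ solve $\dot Y=F(Y)$, $\dot V=B(Y)V$, with*

$$
Y_\varepsilon(0)=Y(0)+\varepsilon(w+o(1)),\qquad V_\varepsilon(0)=v+o(1)\qquad(\varepsilon\to0).
$$

*For small $\varepsilon$, this solution exists along the path $0\to T\to T_\varepsilon$, and $|Y_\varepsilon-Y|\le C|\varepsilon|E$ on $[0,T]$. For each $u\le0$,*

$$
Y_\varepsilon(T_\varepsilon+u)\to W(u),\qquad V_\varepsilon(T_\varepsilon+u)/\chi(\varepsilon)\to U(u). \tag{A1}
$$

*Here $(W,U)$ is a real solution on $(-\infty,0]$ satisfying*

$$
W(u)=p+\eta e^{\mu u}w_\infty+O(\eta^2e^{2\mu u}),\qquad U(u)=e^{m_pu}\big(v_\infty+O(\eta e^{\mu u})\big), \tag{A2}
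$$

*with constants independent of $\eta$. Moreover, $\chi(\varepsilon)=\varepsilon^{-m_p/\mu}\ell(|\varepsilon|)$. If $Ee^{-\mu\tau}$ and $\xi e^{-m_p\tau}$ have positive limits, then so does $\ell$.*

*Proof.* By (H1) and the convergence of $Y$ and $\dot E/E$, for $0\le u\le\tau$,

$$
\|\Phi(\tau,u)\|\le Ce^{5\mu(\tau-u)/4},\qquad E(u)\le CE(\tau)e^{-3\mu(\tau-u)/4}.
$$

The difference $Z=Y_\varepsilon-Y$ satisfies $\dot Z=DF(Y)Z+O(|Z|^2)$. As long as $|Z|\le C_1|\varepsilon|E$, variation of constants gives

$$
|Z(\tau)-\Phi(\tau,0)Z(0)|\le CC_1^2|\varepsilon|^2E(\tau)^2\int_0^\tau e^{-\mu(\tau-u)/4}\,du.
$$

On $[0,T]$ we have $|\varepsilon|E\le C\eta$. Choosing $C_1$ large and then $\eta$ small, we conclude from (H2) that the bound on $Z$ persists throughout $[0,T]$. Thus

$$
Z(\tau)=\varepsilon\Phi(\tau,0)w+o(|\varepsilon|E(\tau))+O(|\varepsilon|^2E(\tau)^2).
$$

Also $\int_0^\tau|Z|\le C|\varepsilon|E(\tau)$. Variation of constants, (H3) and Gronwall's inequality for $|V_\varepsilon|/\xi$ now give

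$$
V_\varepsilon(\tau)=\Psi(\tau,0)v+\xi(\tau)\big(o(1)+O(|\varepsilon|E(\tau))\big).
$$

At $\tau=T+u$, with $u\le0$ fixed, these estimates become

$$
Y_\varepsilon(T+u)=p+\eta e^{i\arg\varepsilon}e^{\mu u}w_\infty+O(\eta^2e^{2\mu u})+o(1),
$$

$$
V_\varepsilon(T+u)/\xi(T)=e^{m_pu}\big(v_\infty+O(\eta e^{\mu u})\big)+o(1).
$$

The limits in (H2) and (H3) force $DF(p)w_\infty=\mu w_\infty$ and $B(p)v_\infty=m_pv_\infty$. Near $p$, the flow exists for all complex times of modulus at most $\pi/\mu$. Over such times it differs from its linearization by $O(|Y_\varepsilon-p|^2)$, and the transition matrix for $V$ differs from the one at $p$ by $O(|Y_\varepsilon-p|)$.

Flowing for time $-i\arg\varepsilon/\mu$ therefore removes the factor $e^{i\arg\varepsilon}$ in the first estimate and replaces $\xi(T)$ by $\chi(\varepsilon)$ in the second. The families in (A1) are bounded, and each subsequential limit is a solution satisfying (A2).

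There is only one such solution. The difference of two candidates for $W$ is $O(e^{2\mu u})$ as $u\to-\infty$, but it can grow forward at rate at most $5\mu/4$. It must therefore vanish. The difference of two candidates for $U$ is $O(e^{(m_p+\mu)u})$. It grows at rate at most $m_p$, because (H3) implies $\|e^{hB(p)}\|\le Ce^{m_ph}$ for $h\ge0$ and $B(W)-B(p)$ is integrable. It also vanishes. This proves (A1), and uniqueness under complex conjugation shows that $(W,U)$ is real.

Finally,

$$
\frac{d\log\xi(T)}{d\log|\varepsilon|}=-\frac{\dot\xi(T)/\xi(T)}{\dot E(T)/E(T)}\to-\frac{m_p}{\mu},
$$

which gives the stated form of $\chi$. The last assertion follows directly from $|\varepsilon|E(T)=\eta$. ∎
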